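\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}

\title{Banach-Tarski Embeddings Need Polylogarithmic Dimension to Tell Lists Apart}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many dimensions a random Banach-Tarski embedding needs to keep two
given lists of length at most $l$ a constant distance apart, when there are at
least two tokens. The Johnson-Lindenstrauss lemma suggests an answer that does
not depend on $l$. We show that the answer is polylogarithmic in $l$. For the
Haar random embedding, $O(\log l)$ dimensions suffice and $(\log l)^{1/4-o(1)}$
are necessary. A fixed power of $\log l$ is necessary for every distribution of
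orthogonal matrices and unit token vectors, even one tuned to $l$. The main tool
is a random polynomial with coefficients $0,\pm1$ and degree
$\exp(\delta^{-O(1)})$ that is small with probability $1-\delta$ at each point
of the unit circle. The optimal powers of $\log l$ remain open.
\end{abstract}

\section{Introduction}

The Banach-Tarski (BT) embedding of Maher \cite{Maher} turns a labeled tree into
a vector in $\R^d$, using a random vector for each token and a random orthogonal
matrix for each attribute. It is studied there as a code, and decoding a
structure of size $l$ takes about $l$ dimensions.

Embeddings are often compared without being decoded. For this task the
Johnson-Lindenstrauss (JL) lemma \cite{JL} promises much more: a random
projection keeps $k$ given points apart in $O(\log k)$ dimensions, however long
the original vectors are. A BT embedding reuses the same matrix at every
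position of a list, so it has far less randomness than a projection. This raises
two questions:
\begin{enumerate}
\item Can two lists, chosen without seeing the embedding, be made to land close
together with high probability? How long must they be?
\item Can a better distribution of embeddings prevent this?
\end{enumerate}

We show that such lists exist in every dimension $d$, that the length required
is $\exp(d^{\Theta(1)})$, and that no distribution prevents it.

For the Haar embedding, Theorem \ref{sep} separates any two distinct lists of
length at most $l$ by a constant once $d\ge C\log l$. Theorem \ref{haar} gives
two binary lists of length $\exp(d^{4+o(1)})$ that defeat it. Our main result,
Theorem \ref{every}, gives a single distribution on pairs of binary lists, of
length $\exp(O(d^{80}))$, that defeats \emph{every} choice of orthogonal matrix
and unit token vectors. The dimension needed for a small constant separation is
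therefore as follows:

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Embedding of lists & Necessary & Sufficient\\
\hline
Haar random & $(\log l)^{1/4-o(1)}$ & $O(\log l)$\\
Best distribution for the given $l$ & $\Omega((\log l)^{1/80})$ & $O(\log l)$\\
\hline
\end{tabular}
\end{center}

The exponents do not match. Our bounds are much closer when the dimension is a
fixed large constant and the precision varies. Then the number of bits of
precision needed to distinguish the worst pair of lists under the Haar embedding
is determined up to a factor $O_d(\log\log l)$. The upper bounds concern lists
only, and we prove none for trees with several attributes.

\subsection{Related Work}

Binding by random matrices appears in ``Representing Objects, Relations, and
Sequences'' by Gallant and Okaywe \cite{GO}. For lists it is a linear recurrent
network, whose memory was studied by White, Lee and Sompolinsky \cite{WLS} and by
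Charles, Yap and Rozell \cite{CYR}. These works concern recovery of the input.
Our question is closer to the string fingerprints of Karp and Rabin \cite{KR},
with real arithmetic and a margin in place of modular arithmetic.

The closest mathematical work is ``Littlewood-Type Problems on Subarcs of the
Unit Circle'' by Borwein and Erd\'elyi \cite{BE}. They show that a nonzero
polynomial with coefficients $0,\pm1$ cannot be arbitrarily small on a fixed
arc. They also show that a polynomial with bounded complex coefficients, the
lowest of modulus one, can be arbitrarily small on almost all of the circle.

Borodin and Konyagin \cite{BK} constructed trigonometric polynomials with
positive integer coefficients that tend to zero almost everywhere. Gabdullin and
Skvortsov \cite{GS} obtained uniform convergence away from one point. These
results allow large coefficients. Lists require coefficients $0,\pm1$, and we
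also need a bound on the degree and an estimate at every point of the circle. We
know of no published result that provides these.

Several of our ingredients are borrowed. Making the logarithm of a polynomial
resemble a spike of mean zero is standard; see Kozma and Olevski\u{\i}
\cite[Lemma 2.2]{KO}. Products of rescaled Dirichlet kernels are used to imitate
powers of one kernel in ``Integral Concentration of Idempotent Trigonometric
Polynomials with Gaps'' by Bonami and R\'ev\'esz \cite{BR}. M\"obius inversion of
dilated Fourier series is classical \cite{Dav}, as is the use of Jensen's formula
in Section \ref{secsep}.

\section{Lists and Polynomials}

\subsection{Definitions}

Fix a finite set $T$ of tokens containing $0$ and $1$. An \emph{embedding} is a
matrix $A\in O_d$ together with a unit vector $E(\alpha)\in\R^d$ for each
$\alpha\in T$. A list $x=(x_0,\dots,x_{l-1})$ is sent to
$$BT(x)=\sum_{i=0}^{l-1}A^iE(x_i).$$
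In the \emph{Haar embedding}, which is the one used in \cite{Maher}, $A$ and the
$E(\alpha)$ are independent and uniformly distributed.

A \emph{ternary} polynomial is a nonzero polynomial with coefficients in
$\{-1,0,1\}$. The letters $c,C$ denote positive absolute constants that may
change from line to line.

\subsection{Differences of Lists}

For distinct lists $x,y$ of length at most $l$ we have
\begin{equation}\label{diff}
BT(x)-BT(y)=\sum_{\alpha\in T}P_\alpha(A)E(\alpha),\qquad
P_\alpha(z)=\sum_{i:\,x_i=\alpha}z^i-\sum_{i:\,y_i=\alpha}z^i .
\end{equation}
At least one $P_\alpha$ is ternary.

Conversely, let $P$ be ternary of degree less than $l$. Put $x_i=1$ where $P$ has
coefficient $1$, put $y_i=1$ where it has coefficient $-1$, and fill both lists
to length $l$ with zeros. These lists are distinct and their embeddings differ by
$P(A)(E(1)-E(0))$. Hence
\begin{equation}\label{spec}
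\|BT(x)-BT(y)\|\le 2\max\{|P(z)|: z\text{ is an eigenvalue of }A\}.
\end{equation}

\subsection{Random Embeddings}

We use the following form of the Weyl integration formula
\cite[Chapter 3]{Meckes}. Condition a Haar matrix on either component of $O_d$.
Apart from any forced eigenvalues $\pm1$, its eigenvalues are
$e^{\pm i\phi_1},\dots,e^{\pm i\phi_n}$, with $d/2-1\le n\le d/2$. The $\phi_j$
form a determinantal process on $(0,\pi)$. Its kernel $K$ is the orthogonal
projection onto the first $n$ functions of one of the systems
$$\cos j\phi,\qquad \sin (j+1)\phi,\qquad \cos(j+\tfrac12)\phi,\qquad
\sin(j+\tfrac12)\phi\qquad(j\ge0).$$
Summing a geometric series shows that the density $D(\phi)=K(\phi,\phi)$
satisfies
\begin{equation}\label{dens}
D(\phi)\le \frac d\pi,\qquad
\Big|D(\phi)-\frac n\pi\Big|\le\frac1{\pi\sin\phi}.
\end{equation}
Moreover, for $0\le f\le1$,
\begin{equation}\label{lap}
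\E\prod_j(1-f(\phi_j))=\det(I-\sqrt f K\sqrt f)
\le\exp\Big(-\int_0^\pi fD\Big).
\end{equation}

\section{Separating Lists}\label{secsep}

In this section we show that short lists cannot defeat the Haar embedding. Fix
distinct lists of length at most $l$, and let $0<\epsilon\le1/2$. Put
$$H=\log(l/\epsilon),\qquad \kappa=H/\log(1/\epsilon),$$
and assume $d\ge C\kappa$. Choose $\alpha$ so that $P=P_\alpha$ in \eqref{diff}
is nonzero, and let
$$\psi(\phi)=\max\{0,\log(|P(e^{i\phi})|/\epsilon)\}.$$
Then $0\le\psi\le H$. The lowest nonzero coefficient of $P$ is $\pm1$, so by
Jensen's formula $\log|P|$ has nonnegative mean on the circle. Since $\psi$ is
even, this gives $\int_0^\pi\psi\ge\pi H/\kappa$. By \eqref{dens} we have
$D\ge n/(2\pi)$ outside a set of length $2\pi/n$. Therefore
\begin{equation}\label{psimass}
\int_0^\pi\psi D\ge\frac n{2\pi}\Big(\frac{\pi H}\kappa-\frac{2\pi H}n\Big)
\ge\frac{cHd}\kappa .
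\end{equation}

Write $E(\alpha)=w/\|w\|$ with $w$ a standard Gaussian vector, and let $v$ be the
sum of the other terms in \eqref{diff}. Let $w_j,v_j$ be the components of $w,v$
in the $j$th invariant plane of $A$. On that plane $P(A)$ is a rotation
multiplied by $|P(e^{i\phi_j})|$. Let $\xi_j$ be the indicator of the event
$$\|w_j\|\ge1\quad\text{and}\quad\langle P(A)w_j,v_j\rangle\ge0 .$$
Given $A$ and $v$, these events are independent, and each has probability at
least $q=e^{-1/2}/2$. Since $|P(e^{i\phi})|^2\ge2\epsilon^2\psi(\phi)$,
$$\|BT(x)-BT(y)\|^2\ge\frac{2\epsilon^2S}{\|w\|^2},\qquad
S=\sum_j\xi_j\psi(\phi_j).$$
Using $1-e^{-u}\ge u/2$ on $[0,1]$, followed by \eqref{lap} and \eqref{psimass},
we get
$$\E e^{-S/H}\le\E\prod_j\Big(1-\frac{q\,\psi(\phi_j)}{2H}\Big)
\le e^{-c_1d/\kappa}$$
for an absolute $c_1>0$. So $S\ge\frac12c_1d\log(1/\epsilon)$ except with
probability $e^{-c_1d/(2\kappa)}$. Also $\|w\|^2\le4d$ except with probability
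$e^{-d/2}$. This proves:

\begin{theorem}\label{sep}
Let $0<\epsilon\le1/2$ and $\kappa=\log(l/\epsilon)/\log(1/\epsilon)$. If
$d\ge C\kappa$, then under the Haar embedding any two distinct lists of length at
most $l$ satisfy
$$\Pr\big[\|BT(x)-BT(y)\|\le c\epsilon\big]\le2e^{-cd/\kappa}.$$
\end{theorem}

In particular, for $k,l\ge2$, any $k$ given lists are pairwise a constant
distance apart with probability $0.99$ once $d\ge C\log l\cdot\log k$.

\section{Building Polynomials from Logarithms}

We now work in the opposite direction. Since $\log|P|$ has nonnegative mean, a
ternary polynomial that is small on most of the circle must be very large on the
rest. We first write a suitable spike as a combination of logarithms of
binomials. We then turn the combination into a ternary polynomial.

From here on, $m$ is an integer larger than a suitable absolute constant.

\subsection{Atoms}

Let $\T=\R/\Z$ and $e(t)=e^{2\pi it}$. For $t\in\T$, write $|t|$ for the distance
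to the nearest integer. Put
$$\lambda(t)=\log|1-e(t)|=-\sum_{k\ge1}\frac{\cos2\pi kt}k .$$
This function has mean zero, is at most $\log2$, and has $\|\lambda\|_q\le Cq$
for $q\ge1$. Parseval's identity gives
$\|\lambda(\cdot+u)-\lambda\|_2\le C|u|^{1/2}$. Factoring $1-z^p$ gives
\begin{equation}\label{dist}
\lambda(pt)=\sum_{i=0}^{p-1}\lambda(t+i/p).
\end{equation}

An \emph{atom} is a function $\lambda(at+\sigma)$, where the \emph{frequency} $a$
is a positive integer and $\sigma\in\{0,\frac12\}$. A \emph{positive combination}
is a finite sum of atoms with nonnegative weights. Its \emph{mass} is the sum of
the weights. The sign condition matters because we will be able to multiply by
binomials, but not divide by them at will.

\subsection{Approximating a Spike}

The triangle function $m\max\{0,1-m|t|\}$ has Fourier series
$1+\sum_{k\ge1}f_k\cos2\pi kt$, where
$$f_k=2\Big(\frac{\sin(\pi k/m)}{\pi k/m}\Big)^2,\qquad \sum_{k\ge1}f_k=m-1,
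\qquad \sum_{k>m^3}f_k\le\frac1m .$$
Our target is $F(t)=\sum_{k\le m^3}f_k\cos2\pi kt$. It satisfies
$\|F\|_2^2\le m$ and
\begin{equation}\label{spike}
F(t)\le-1+1/m\qquad\text{for }|t|\ge1/m .
\end{equation}

\subsubsection*{Inversion}

Let $\mu$ be the M\"obius function. We have
$$-\sum_{b\le m^8}\frac{\mu(b)}b\lambda(bt)
=\cos2\pi t+\sum_{k>m^8}\frac{\cos2\pi kt}k\sum_{b\mid k,\ b\le m^8}\mu(b).$$
The integer $k$ has at most $Ck^{1/4}$ divisors, so the last series has $L^2$
norm at most $Cm^{-2}$. Define
$$U(t)=\sum_{k\le m^3}f_k\lambda(kt),\qquad
W(t)=\sum_{\substack{b\le m^8\\ \mu(b)=1}}\frac{U(bt)}b,\qquad
W'(t)=\sum_{\substack{b\le m^8\\ \mu(b)=-1}}\frac{U(bt)}b .$$
Then
\begin{equation}\label{inv}
\|W'-W-F\|_2\le C/m .
\end{equation}
Both $W$ and $W'$ are positive combinations of mass at most $Cm\log m$, with
frequencies at most $m^{11}$.

We also need the size of $W$. In the series $U(t)=-\sum_{j\ge1}F(jt)/j$, the
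terms with $j\le m$ have total $L^2$ norm at most $\sqrt m(1+\log m)$. The rest
has norm at most $m^{-1/2}\sum_kf_k\le\sqrt m$. Hence
$\|W\|_2\le C\sqrt m\log^2m$.

\subsubsection*{Removing the Negative Weights}

The term $-W$ has the wrong sign. However, the case $p=2$ of \eqref{dist}
telescopes to
$$\lambda(2^jt)-\lambda(t)=\sum_{i=0}^{j-1}\lambda(2^it+\tfrac12).$$
So we may use $-W(t)$ if we also add $W(2^jt)$. We spread this added term over
many values of $j$, so that it averages out. Put $h=\lceil17\log_2m\rceil$, and
for an integer $J\ge1$ let
$$g(t)=W'(t)+\frac1J\sum_{j=1}^J\big(W(2^{hj}t)-W(t)\big).$$
This is a positive combination, of mass between $1$ and $CJm\log^2m$.

Let $\overline W$ be obtained by averaging $W$ over each dyadic interval of
length $2^{-h}$. Then
$$\|W-\overline W\|_2\le\sup_{|u|\le2^{-h}}\|W(\cdot+u)-W\|_2
\le Cm\log m\,(m^{11}2^{-h})^{1/2}\le C/m .$$
For uniform $t$, the variables $\overline W(2^{hj}t)$ depend on disjoint blocks
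of binary digits, so they are independent. Let $Z$ be their average over
$1\le j\le J$. Together with \eqref{inv}, this gives:

\begin{lemma}\label{comb}
For every $J\ge1$ there is a positive combination $g$ of mass $M$, where
$1\le M\le CJm\log^2m$, such that
$$\|g-F-Z\|_2\le C/m .$$
Here $Z$ is an average of $J$ independent variables of mean zero. Each has
variance at most $Cm\log^4m$ and is bounded above by $Cm\log m$. The frequencies
of $g$ are at most $m^{11}2^{hJ}$ and have no prime factor above $m^{11}$.
\end{lemma}

\subsection{From Atoms to Ternary Polynomials}

Multiplying binomials directly would create large coefficients. We avoid this by
dividing each binomial by a different factor of itself. For example,
$$\frac{(1-z^{15})^2}{(1-z^5)(1-z^3)}=(1+z^5+z^{10})(1+z^3+z^6+z^9+z^{12})$$
has coefficients $0$ and $1$. The numerators will reinforce each other, while the
denominators behave like independent noise.

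\subsubsection*{Algorithm A:}
The input is the function $g$ of Lemma \ref{comb} and an integer $r\ge mJ$.
\begin{enumerate}
\item Let $p_1,\dots,p_r$ be the first $r$ primes above $m^{11}$, and put
$N=p_1\cdots p_r$.
\item Draw $r$ independent atoms $\lambda(a_jt+\sigma_j)$ from $g$, with
probabilities proportional to their weights.
\item Output
$$P(z)=\prod_{j=1}^r\ \sum_{i=0}^{p_j-1}\big(e(\sigma_j)z^{a_jN/p_j}\big)^i .$$
\end{enumerate}

Since $p_j\nmid a_j$, the exponent $\sum_ki_ka_kN/p_k$ determines $i_j$ through
its residue modulo $p_j$. So $P$ is ternary, with exactly $N$ terms and constant
term $1$. Chebyshev's prime estimate gives $p_r\le r^C$. Thus $\deg P$ and all
the $a_jN$ are at most $\exp(Cr\log r)$.

Let $\theta$ be uniform on $\T$, and set
$$t=N\theta,\qquad u_j=a_jt+\sigma_j,\qquad v_j=(a_jN/p_j)\theta+\sigma_j .$$
As $p_j$ is odd, $p_jv_j=u_j$ in $\T$. Summing the geometric series gives
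\begin{equation}\label{logP}
\log|P(e(\theta))|=\sum_{j=1}^rY_j,\qquad Y_j=\lambda(u_j)-\lambda(v_j).
\end{equation}
Given $t\in[0,1)$, we have $\theta=(t+k)/N$ with $k$ uniform modulo $N$. The
variable $v_j$ depends on $k$ only through its residue modulo $p_j$. By the
Chinese remainder theorem the $Y_j$ are therefore independent given $t$. Given
also the $j$th atom, $v_j$ is uniform among the $p_j$ solutions of $p_jv=u_j$. By
\eqref{dist}, the conditional mean of $\lambda(v_j)$ is then $\lambda(u_j)/p_j$.
Averaging over the atom, we conclude:

\begin{lemma}\label{alg}
Algorithm A outputs a ternary polynomial with $N$ terms, constant term $1$ and
$\log\deg P\le Cr\log r$. Given $t$, the terms $Y_j$ of \eqref{logP} are
independent, and
$$\E[Y_j\mid t]=(1-1/p_j)\,g(t)/M .$$
\end{lemma}

\section{Near Collisions for the Haar Embedding}

Fix $L\ge2$. Apply Lemma \ref{comb} with $J=\lceil Cm\log^5m\rceil$, so that
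$M\le Cm^2\log^7m$. The one-sided Bernstein inequality gives
$$\Pr[Z>1/4]\le\exp\big(-cJ/(m\log^4m)\big)\le1/m .$$
By \eqref{spike} and Chebyshev's inequality, $g(t)\le-1/2$ outside a set of
measure $C/m$.

Let $V(t)=1+\E[\lambda(u_1)^2\mid t]$. Then $\|V\|_q\le Cq^2$ for $q\geq1$.
Taking $q=\log m$ shows that $V(t)\le C\log^2m$ outside a set of measure $1/m$.
Call $t$ \emph{good} if it satisfies both this bound and $g(t)\le-1/2$.

We next bound the upper tail of $\sum_jY_j$ for good $t$. We have
$$e^{Y_j}\le\min\{p_j,\,1/(2|v_j|)\},$$
and given $t$ and the atom, $v_j$ is uniform on a grid of spacing $1/p_j$. Hence
$\E[e^{Y_j/2}\mid t]\le C$. In the other direction,
$Y_j\ge\lambda(u_j)-\log2$. For real $Y$ and $0<s\le1/4$, Taylor's theorem gives
$$e^{sY}\le1+sY+s^2\big(\min\{Y,0\}^2+Ce^{Y/2}\big).$$
So for good $t$, Lemma \ref{alg} yields
$$\E[e^{sY_j}\mid t]\le1-\frac s{4M}+C_1s^2\log^2m$$
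with an absolute $C_1\ge1$. For $s=1/(8C_1M\log^2m)$ the right side is at most
$e^{-s/(8M)}$. By independence and Markov's inequality,
$$\Pr\Big[\sum_jY_j>-\frac r{16M}\ \Big|\ t\Big]
\le\exp\Big(-\frac{cr}{M^2\log^2m}\Big).$$
Choose $r=\lceil C(m^4\log^{17}m+m^2L\log^7m)\rceil$. Then this probability is at
most $1/m$, and $r/(16M)\ge L$. By Fubini's theorem, some output of Algorithm A
proves:

\begin{lemma}\label{meas}
For $L\ge2$ there is a ternary polynomial $P$ with
$$\log\deg P\le C(m^4+m^2L)\log^{18}m\,\log L$$
such that $|P(e(\theta))|\le e^{-L}$ outside a set of measure $C/m$.
\end{lemma}

Apply this with $L+2$ in place of $L$, and pass to $(1-z^2)P(z^3)$. The new
polynomial is ternary and vanishes at $\pm1$. It is at most $e^{-L}/2$ in modulus
outside a symmetric set of measure $C/m$. By \eqref{dens}, a Haar matrix has an
eigenvalue other than $\pm1$ in that set with probability at most $Cd/m$. Taking
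$m$ to be a large constant multiple of $d$ and using \eqref{spec}, we obtain:

\begin{theorem}\label{haar}
For $d\ge1$ and $L\ge2$ there are distinct binary lists $x,y$ of a common length
$l$, with
$$\log l\le C(d^4+d^2L)\log^{18}(2d)\,\log L,$$
such that under the Haar embedding $\|BT(x)-BT(y)\|\le e^{-L}$ with probability
at least $0.99$.
\end{theorem}

\section{Near Collisions for Every Embedding}

A designer who knows the polynomial of Lemma \ref{meas} can place an eigenvalue
where it is large. To prevent this we replace $z$ by a random power $z^R$. This
fails near roots of unity of small order, so we add a factor that vanishes there.

Treating every order up to $\deg P$ in this way would cost another exponential.
We avoid that cost by showing that the smallness of $P$ is certified by a
trigonometric polynomial with only polynomially many frequencies.

\subsection{A Sparse Certificate}

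Fix $L\ge2$. This time take $J=m^3$ and $r=\lceil m^{10}L\rceil$. Lemma
\ref{comb} gives
$$M\le Cm^4\log^2m,\qquad \|g-F\|_2^2\le C/m .$$
Put $\rho=M^{-1}\sum_j(1-1/p_j)$, so that $\rho\ge r/(2M)$. By Lemma \ref{alg},
$$\E\Big(\sum_jY_j-\rho g(t)\Big)^2\le\sum_j\E Y_j^2\le Cr .$$
Since $r/\rho^2\le4M^2/r\le C/m$, we can fix an output $P$ of Algorithm A with
\begin{equation}\label{l2}
\int_\T\big|\rho^{-1}\log|P(e(\theta))|-F(N\theta)\big|^2\,d\theta\le C/m .
\end{equation}

Let $\lambda^*$ be the sum of the first $r^2$ terms of the series for $\lambda$.
Parseval's identity and Abel summation give
\begin{equation}\label{trunc}
\|\lambda-\lambda^*\|_2\le\frac1r,\qquad
|\lambda(u)-\lambda^*(u)|\le\frac1{2r^2|u|}.
\end{equation}
Regard $u_j$ and $v_j$ as functions of $\theta$, and define
$$X(\theta)=\rho^{-1}\sum_{j=1}^r\big(\lambda^*(u_j)-\lambda^*(v_j)\big)
-F(N\theta).$$
Since $2r/\rho\le4M$, equations \eqref{l2} and \eqref{trunc} give
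$\|X\|_2^2\le C/m$.

For $0<\gamma\le1/4$, put $k=\lfloor1/(2\gamma)\rfloor$ and
$$\Phi_\gamma(u)=\frac{\pi^2}4\Big(\frac{\sin\pi ku}{k\sin\pi u}\Big)^2 .$$
This trigonometric polynomial has degree less than $1/\gamma$ and mean at most
$C\gamma$. It is at least $1$ for $|u|\le\gamma$. With $\gamma=1/(rm)$, our
certificate is
$$\Psi(\theta)=16X(\theta)^2+\Phi_{1/m}(N\theta)
+\sum_{j=1}^r\big(\Phi_\gamma(u_j)+\Phi_\gamma(v_j)\big).$$
It is a nonnegative trigonometric polynomial with mean
$\widehat\Psi(0)\le C/m$. Since $X$ has at most $Cr^3$ frequencies, the set
$\mathcal K$ of positive frequencies of $\Psi$ has at most $Cr^6$ elements. Each
is at most $\exp(Cr\log r)$.

Suppose that $\Psi(\theta)<1$. Then $|X(\theta)|<1/4$ and $|N\theta|>1/m$, and
all $|u_j|$ and $|v_j|$ exceed $\gamma$. By \eqref{spike}, \eqref{logP} and
\eqref{trunc},
$$\rho^{-1}\log|P(e(\theta))|\le\frac14-1+\frac1m+\frac{2Mm}r\le-\frac12 .$$
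Since $\rho\ge r/(2M)\ge2(L+1)$, we have shown that
\begin{equation}\label{cert}
\Psi(\theta)<1\quad\Longrightarrow\quad|P(e(\theta))|\le e^{-L}/2 .
\end{equation}

\subsection{Algorithm B}

\begin{enumerate}
\item Put $R_0=\prod_{k\in\mathcal K}k$ and $\beta=e^{-L}/(2\pi NR_0)$.
\item Put $R_1=\lceil(|\mathcal K|+1)/\beta\rceil$, and draw $R$ uniformly from
$\{R_1+1,\dots,2R_1\}$.
\item Output $Q(z)=(1-z^{R_0})P(z^R)$.
\end{enumerate}

Since $R>R_0$, the output is ternary with constant term $1$. We have
$\log R_0\le Cr^7\log r$, and therefore $\log\deg Q\le Cr^8$. Now fix any point
$z=e(\theta)$. There are two cases.

First suppose that $|k\theta|\le\beta$ for some $k\in\mathcal K$. Then
$|R_0\theta|\le R_0\beta$. As $P$ has $N$ terms, for every $R$ we get
$$|Q(z)|\le2\pi R_0\beta N=e^{-L}.$$

Otherwise, for every $k\in\mathcal K$,
$$|\E\,e(kR\theta)|\le\frac1{2R_1\beta}\le\frac1{2|\mathcal K|}.$$
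Each Fourier coefficient of the nonnegative function $\Psi$ is at most
$\widehat\Psi(0)$ in modulus. Hence
$\E\,\Psi(R\theta)\le2\widehat\Psi(0)\le C/m$. By Markov's inequality and
\eqref{cert}, we have $|Q(z)|\le e^{-L}$ except with probability $C/m$.

Combining the two cases gives:

\begin{lemma}\label{point}
For $L\ge2$ there is a random ternary polynomial $Q$, always having constant term
$1$ and $\log\deg Q\le Cm^{80}L^8$, such that
$$\Pr\big[|Q(z)|>e^{-L}\big]\le C/m\qquad\text{for every }z\text{ with }|z|=1 .$$
\end{lemma}

Use this with $L+1$ in place of $L$, and let $m$ be a large constant multiple of
$d$. A union bound over the eigenvalues in \eqref{spec} gives the first assertion
below, and Fubini's theorem gives the second.

\begin{theorem}\label{every}
For $d\ge1$ and $L\ge2$ there is a length $l$ with $\log l\le Cd^{80}L^8$, and a
random pair of distinct binary lists $x,y$ of length $l$, such that for every
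$A\in O_d$ and all unit token vectors,
$$\Pr_{x,y}\big[\|BT(x)-BT(y)\|\le e^{-L}\big]\ge0.99 .$$
Consequently, for every probability distribution on embeddings in $\R^d$, some
fixed pair of distinct binary lists of length $l$ lands within distance $e^{-L}$
with probability at least $0.99$.
\end{theorem}

\subsection{Prescribed Beginnings}

The colliding lists can be made to start with any two given lists $x',y'$ of a
common length $k$. Build $x,y$ from $Q$ as in \eqref{spec}, and replace each token
$1$ by the block $x'$ and each token $0$ by the block $y'$. Since $Q(0)=1$, the
new lists begin with $x'$ and $y'$ respectively. Their embeddings differ by
$$Q(A^k)\big(BT(x')-BT(y')\big).$$
The matrix $A^k$ is orthogonal, and the vector has norm at most $2k$. So Lemma
\ref{point}, with $L+\log 2k$ in place of $L$, gives the distance bound of
Theorem \ref{every} with $\log l\le Cd^{80}(L+\log2k)^8$. In this sense any
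difference between two lists of equal length can be hidden by appending to them,
with no knowledge of the embedding beyond its dimension.

\section{The JL Lemma and List Length}

\subsubsection*{Scaling Law}

Let $c_0$ be a sufficiently small absolute constant. Say that a random embedding
\emph{separates} at length $l$ if each pair of distinct lists of length at most
$l$ lands more than $c_0$ apart with probability at least $0.99$. Let
$d_{\rm Haar}(l)$ be the least dimension in which the Haar embedding does so, and
let $d_{\rm best}(l)$ be the least in which some distribution does. Theorems
\ref{sep}, \ref{haar} and \ref{every} give, for large $l$,
$$\frac{c(\log l)^{1/4}}{(\log\log l)^{9/2}}\le d_{\rm Haar}(l)\le C\log l,
\qquad c(\log l)^{1/80}\le d_{\rm best}(l)\le C\log l .$$
So comparison is exponentially cheaper than the decoding in \cite{Maher}, but it
is never independent of the length.

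\subsubsection*{Precision}

Fix $d$ above an absolute constant, and let $l$ be large. Apply Theorem \ref{sep}
with $\epsilon=l^{-C/d}$. Under the Haar embedding, each pair of distinct lists
of length at most $l$ is then at distance at least $c\,l^{-C/d}$ with probability
at least $0.99$. By Theorem \ref{haar}, some such pair is at distance at most
$l^{-c_d/\log\log l}$ with probability at least $0.99$, where $c_d>0$ depends only
on $d$. The number of bits of precision needed for the worst pair therefore lies
between $c_d\log l/\log\log l$ and $O(d^{-1}\log l)$.

\subsubsection*{Trees}

Our lower bounds apply to any schema with an attribute and two tokens, since its
trees include lists. With two attributes, a classical identity even gives exact
collisions. Choose $2d$ distinct paths of length $\lceil\log_22d\rceil$, and form
the tree whose leaves are their $(2d)!$ concatenations in all orders. Label each
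leaf by the parity of its order and all other nodes by $0$. The Amitsur-Levitzki
theorem \cite{AL} says that
$$\sum_{\pi\in S_{2d}}\operatorname{sgn}(\pi)X_{\pi(1)}\cdots X_{\pi(2d)}=0$$
for all $d\times d$ matrices. So flipping every leaf label leaves the embedding
unchanged, and separating all trees with $l$ nodes requires
$d\ge c\log l/\log\log l$. We do not know whether polylogarithmic dimension gives
a constant separation for trees.

\end{document}
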